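# HOW THE WIDTHS OF A GAUSSIAN NETWORK DECIDE WHICH MEASURABLE MAPPINGS IT RECOVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian networks built from any sequence of shrinking widths recover every continuous mapping. For measurable mappings the sequence matters. We show that diagonal width matrices can be tuned so that the sharp class for almost everywhere recovery is $L(\log L)^\alpha$, with $\alpha$ prescribed in an interval. In dimension three every $\alpha\le2$ sufficiently close to 2 occurs. As the dimension $n$ grows, the exponents that occur fill all but a vanishing proportion of the possible range $[0,n-1]$.

## INTRODUCTION

Fang ([1]) constructs Gaussian networks by discretizing

$$G_Nf(x)=K_N\int f(t)\exp\left(-(x-t)^TW_N(x-t)\right)dt,\qquad K_N=(\det W_N/\pi^n)^{1/2}.\tag{1}$$

The matrices are arbitrary, provided that their least eigenvalues tend to infinity. His Corollary 2 takes them diagonal, and he also proposes these networks for measurable mappings. We ask how much this freedom of choice controls. Given a real $\alpha$, is there a diagonal sequence for which $L(\log L)^\alpha$ is the sharp class for $G_Nf\to f$ almost everywhere?

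The theory of averages over boxes suggests a discrete answer. The exponent $n-1$ always suffices ([2]), and in the plane only 0 and 1 are sharp ([3]). Whether sharp exponents must be integers was raised in [4], and Hagelstein and Stokolos conjectured that the sharp class is always an integer power ([5], Conjecture 1). Martikainen ([6]) found the sharp class $L\log L\log\log L$, in which the power of the logarithm is still an integer. Nonintegral exponents are known when the rectangles may rotate ([7]), but diagonal matrices allow no rotation.

We prove that whole intervals of exponents occur without rotation. The logarithms of the widths are restricted in their base $b$ digits, with two slightly different restrictions mixed at a chosen frequency. The danger is that a bad mapping might exploit only the more permissive digit positions. The main point of the proof is that the carries in addition prevent this.

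Bounding a maximal operator by counting incomparable cells of scales is the method of [6] (see also [8]). Our Lemma 2 is a form of it, proved here for completeness with the selection argument of [9]. The divergence construction follows [10]. The entropy arguments are in the spirit of the inverse theorems of [11] and [12], but do not use them.

## MAIN RESULTS

Put $\Phi_\alpha(t)=t(1+\log^+t)^\alpha$. We say that $\alpha\ge0$ is *attained in dimension $n$* if some sequence of positive diagonal $n\times n$ matrices, with least eigenvalues tending to infinity, has the following properties.

**(A)** For all $\lambda>0$, $|\{\sup_NG_N|f|>\lambda\}|\le C\int\Phi_\alpha(|f|/\lambda)$. Moreover, $G_Nf\to f$ almost everywhere whenever $\Phi_\alpha(|f|)$ is integrable.

**(B)** If $\phi\ge0$, $\phi(0)=0$ and $\phi=o(\Phi_\alpha)$ at infinity, then some $f\ge0$ with $\int(f+\phi(f))<\infty$ has $\limsup G_Nf=\infty$ almost everywhere on $[0,1]^n$.

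**Theorem 1.** *(a) There is $c>0$ such that every $\alpha\in[2-c,2]$ is attained in every dimension $n\ge3$.*

*(b) For each $\beta_0\in(0,1)$ there is $n_0$ such that, for $n\ge n_0$, every $\alpha\in[n-2+\beta_0,\,n-1]$ is attained in dimension $n$ and in all higher dimensions.*

We use the matrices $W(a)=\operatorname{diag}(4^{a_1},\dots,4^{a_n})$ with $a$ in a set $A\subset\mathbb Z^n$. On each axis $s$ choose a set $\Gamma_s$ of at most $m$ half-integers, called *cuts*. They divide that axis into *cells*. A set $B\subset A$ is *separated* if for every ordered pair of distinct $a,a'\in B$ there are $s$ and $\gamma\in\Gamma_s$ with $a_s<\gamma<a'_s$. Let $\omega_A(m)$ be the largest size of a separated set, over all choices of cuts. Note that

$$\text{a point of a separated set is determined by its cells on any } n-1 \text{ axes.}\tag{2}$$

We also use the two dyadic grids $\{2^{-i}([0,1)+l+(-1)^i\tau):i,l\in\mathbb Z\}$, $\tau\in\{0,1/3\}$. Every interval shorter than $2^{-i}/3$ lies in an interval of length $2^{-i}$ of one of them.

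**Lemma 2.** *Suppose that $\omega_A(m)\le Km^\alpha$ for all $m\ge1$. Then (A) holds for every sequence $W(a(N))$ with $a(N)\in A$ and $\min_sa_s(N)\to\infty$.*

**Proof.** Fix one grid on each axis. Let $M_A$ be the maximal average over grid boxes with sides $2^{-a_s}$, $a\in A$. We shall prove, for $f\ge0$,

$$|\{M_Af>1\}|\le CK\int\Phi_\alpha(f).\tag{3}$$

The decay of the Gaussian gives $\sup_NG_Nf\le C\sum_{j\ge0}4^{-j}\max M_{A-(j+3)\mathbf 1}f$, with the maximum over the $2^n$ product grids. Translating $A$ does not change $\omega_A$. Applying (3) at heights comparable to $2^j\lambda$ and summing gives the inequality in (A). Convergence follows by approximation with compactly supported continuous functions.

In proving (3) we may take $A$ finite and $f$ bounded with compact support. Put $g=1+f$.

*Step 1: the cuts.* On the line through $x$ in direction $s$, let $g_i$ be the mean of $g$ over the grid interval of length $2^{-i}$ containing $x$. Stop at the first $i$ with $g_i\ge2$. Stop again whenever the ratio of $g_i$ to its value at the preceding stop leaves $(1/2,2)$. Put a cut at $i-1/2$ for each stop $i$, and let $N_s(x)$ be the number of stops. Two means with no cut between them differ by a factor of at most 4.

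With $\varrho=2\sqrt2/3$ we have $\sqrt u\le\varrho(1+u)/2$ for $u\notin(1/2,2)$. Hence the sum of $|I|(\operatorname{mean}_Ig)^{1/2}$ over the stopping intervals of one generation is at most $\varrho$ times the sum for the preceding generation. For the first generation it is at most twice the integral of $f$ on the line. By Jensen's inequality,

$$\int_{N_s\ge k}\sqrt g\le2\varrho^{k-1}\|f\|_1\qquad(k\ge1).$$

On $\{N_s=k\}$, either $k\le\log g/\log(1/\varrho)$ or $f\le\varrho^{-k/2}\sqrt g$. Summing over $k$ and $s$ gives

$$\int f\,(1+\max_sN_s)^\alpha\le C\int\Phi_\alpha(f).\tag{4}$$

*Step 2: slicing.* Let finitely many grid subboxes of a box $R$ have a union $V$ with $|V|\le\delta^n|R|$. Let $E$ consist of the points $x$ that lie in one of these subboxes $S$ with the following property: on each axis line through $x$, the mean of $g$ over $S$ is at most 4 times its mean over $R$. We claim that

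$$\int_Eg\le4n\delta\int_Rg.\tag{5}$$

For $n=1$, sum over the maximal such intervals. In general, let $Y$ be the set of $x_n$ for which the section of $V$ has relative measure greater than $\delta^{n-1}$. Then $|Y|\le\delta|R_n|$. The subboxes with $S_n\subset Y$ contribute at most $4\delta\int_Rg$, by the case $n=1$.

Now fix $x_n$ and consider the other subboxes meeting that section. Their last sides are nested, and the smallest contains a point outside $Y$. So their sections cover relative measure at most $\delta^{n-1}$, and induction proves (5).

*Step 3: selection.* Take $\delta=1/(16n)$. Start with the maximal boxes, among those with shape in $A$, on which $f$ has mean greater than 1. For $s=1,\dots,n$ in turn, list the current boxes by increasing length of side $s$. Keep a box if those already kept in this round cover at most the fraction $\delta^n/n$ of it.

By the $L^2$ bound for the strong maximal operator, each round reduces the measure of the union by at most a constant factor. In the final family, any other box meeting $R$ has some side shorter than the corresponding side of $R$. Thus all the other boxes together cover at most $\delta^n|R|$ of $R$.

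Apply (5) to their intersections with $R$, and call the resulting set $E_R$. Since $\int_Rg\le2\int_Rf$, we obtain $|R|\le2\int_{R\setminus E_R}f$.

If $x\in R\setminus E_R$ also lies in another box $R'$, some cut at $x$ satisfies $a_s(R)<\gamma<a_s(R')$. Otherwise $R\cap R'$ would put $x$ in $E_R$. Hence the shapes of the boxes with $x\in R\setminus E_R$ are separated, and

$$\sum|R|\le2K\int f\,(1+\max_sN_s)^\alpha.$$

Now (4) gives (3). ∎

The next lemma reduces $\omega_A$ to a count at a single scale. Distances are in the maximum norm. Fix $K\ge1$ and call $\theta\in(0,1]^n$ *admissible* for $A$ if $\sum\theta_s=\alpha$, if $\theta_s+\theta_t\ge1$ for $s\ne t$, and if the following holds.

**(I)** Let $\rho\ge1$ and let $Y_1,\dots,Y_n\subset\mathbb R$ be finite. A subset of $A$ with mutual distances at least $\rho$, whose points satisfy $\operatorname{dist}(a_s,Y_s)\le\rho$ for all $s$, has at most $K\prod|Y_s|^{\theta_s}$ points.

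For $x\in\mathbb Z_{\ge0}^n$ with decreasing rearrangement $x_{(1)}\ge\dots\ge x_{(n)}$, put $\Psi(x)=\max(x_{(1)},\,x_{(3)}+x_{(n)})$.

**Lemma 3.** *Let $n\ge3$ and $0<\delta<1$, and let $A\subset\mathbb Z^n$ be a finite set of vectors with coordinate sum zero. Suppose that for every $x$ some admissible $\theta$ satisfies*

$$\sum_s(1-\theta_s)x_s\le(1-\delta)\Psi(x).\tag{6}$$

*Then $\omega_A(m)\le C(n,\delta)Km^\alpha$.*

**Proof.** *Step 1: variable radii.* Consider points $a^i\in A$ and radii $R_i\ge1/2$ such that $\operatorname{dist}(a^i_s,Y_s)\le R_i$ for all $s$, and $\|a^i-a^l\|>10n\max(R_i,R_l)$ for $i\ne l$. We claim that their number is at most $CK\prod|Y_s|^{\theta_s}$ for every admissible $\theta$. We may assume that there are at least two.

Suppose that the nearest neighbor of $a^i$ is at distance $\rho\in[2^k,2^{k+1})$. The coordinate sums agree, so two coordinates differ by at least $\rho/n$. For each of these coordinates $s$, there are $y,y'\in Y_s$ with $|y-a^i_s|\le R_i$ and $2^k/(2n)\le|y-y'|\le2^{k+2}$.

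Among all $y$ arising in this way for given $s,k$, choose a maximal set $Y_{s,k}$ with spacing at least $2^{k-1}$. Each such pair $y,y'$ lies in opposite halves of an interval of one of the two grids, of length comparable to $2^k$. A grid has fewer than $|Y_s|$ intervals with both halves meeting $Y_s$, and each interval serves boundedly many pairs $(k,y)$ with $y\in Y_{s,k}$. Therefore $\sum_k|Y_{s,k}|\le C|Y_s|$.

For the points with given $k$ and given coordinates $s,t$, apply (I) at scale $2^k$, with $Y_{s,k},Y_{t,k}$ in place of $Y_s,Y_t$. Since $\theta_s+\theta_t\ge1$, summing over $k$ by Hölder's inequality proves the claim.

*Step 2: types.* Let $B$ be separated. We may assume that every $\Gamma_s$ is nonempty. For $a\in B$ put $r(a)=\max_s\operatorname{dist}(a_s,\Gamma_s)$. Let $w_s(a,R)$ count the cuts within distance $R$ of $a_s$, and put $P=\prod_s w_s$. Let $R(a)$ be the first of the radii $R=(10n)^ir(a)$, $i\ge0$, for which

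$$P(a,10nR)\le(10n)^{2n/\delta}P(a,R).$$

It exists because $P$ is bounded. Say that $a$ has type $x$ if $2^{x_s}\le w_s(a,R(a))<2^{x_s+1}$ for all $s$. The choice of $R(a)$ gives

$$w_s(a,10nR(a))\le C2^{x_s},\qquad R(a)\le\Lambda r(a),\qquad\Lambda:=2\cdot2^{\delta x_{(1)}/2}.$$

Fix a type $x$ and a corresponding $\theta$ from (6). Let $Y_s$ consist of every $2^{x_s}$-th cut. Then $|Y_s|\le m2^{-x_s}$, and $\operatorname{dist}(a_s,Y_s)\le R(a)$ for every point of this type.

Go through these points by decreasing $R(a)$. Select a point unless it lies in the cube of radius $10nR(a^*)$ about a previously selected point $a^*$. By Step 1, the points of type $x$ are covered by at most $CKm^\alpha2^{-\theta\cdot x}$ such cubes.

*Step 3: one cube.* A cube meets at most $C2^{x_s}$ cells on axis $s$. By (2) it contains at most $C2^{\sum x_s-x_{(1)}}$ points of $B$.

We need a second bound for its points of type $x$. Let $z_s$ be a point of $Y_s$ nearest to $a_s$. Within the cube the vector $z$ takes boundedly many values. We may therefore fix $z$, a coordinate $s$ attaining $r(a)$, and a coordinate $t\ne s$ maximizing $|a_t-z_t|$. Put $z'=-\sum_{l\ne s}z_l$.

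Suppose that $2^k\le|a_t-z_t|<2^{k+1}$, where necessarily $k\ge-1$. Then:

- the cell $I$ of $a_s$ has length at least $2^k/\Lambda$ and lies at distance at most $n2^{k+1}$ from $z'$;
- the cell $I'$ of $a_t$ meets $\{y:2^k\le|y-z_t|<2^{k+1}\}$.

Call cells with these respective properties *visible at $k$*. Each cell is visible on an interval of values of $k$. At most $C\Lambda$ cells $I$ are visible at a given $k$, and at most two cells $I'$ are visible at both $k-1$ and $k$.

For a pair $(I,I')$, consider the least $k\ge-1$ at which both are visible. Either it is the first value for $I'$, or it is the first value for $I$ and $I'$ is also visible at $k-1$. Hence at most $C\Lambda(2^{x_s}+2^{x_t})$ pairs occur.

Now apply (2), omitting the coordinate outside $\{s,t\}$ with largest $x_l$. This bounds the number of points by $C\Lambda2^{\sum x_l-x_{(n)}-x_{(3)}}$.

The two bounds and (6) show that type $x$ has at most $CKm^\alpha\Lambda2^{-\delta\Psi(x)}\le CKm^\alpha2^{-\delta x_{(1)}/2}$ points. This is summable over $x$. ∎

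We shall obtain (I) from inequalities for Shannon entropy $H$, with natural logarithms. Let $b$ be an odd prime and $L=\log b$. Let $X=(X_1,\dots,X_k)$ be random in $(\mathbb Z/b^r)^k$, with sum $Z$.

Condition on all digits of $X$ below position $j$. The next one or two digits of each $X_s$ form a random element of $\mathbb Z/b$ or $\mathbb Z/b^2$. The sum of these elements is the corresponding block of $Z$, up to a known carry. For a quantity $F$ formed from entropies, write $F_j$ and $F'_j$ for its averaged values on the one-digit and two-digit blocks starting at $j$. Thus $F_0$ refers to reduction modulo $b$.

We use the chain rule in the following form. If the positions are divided into consecutive blocks, then $H(X)$ equals the sum of its conditional block entropies, while $H(X_s)$ and $H(Z)$ are at least the sums of theirs.

Also, suppose that all sums of the numbers $e_j$ over intervals have absolute value at most $\eta$, and that $0\le p_j\le L$. Then

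$$\Big|\sum e_jp_j\Big|\le\eta(L+V),\qquad V=\sum_{j<r-1}(p_j-p_{j+1})^+.\tag{7}$$

To see this, integrate over the level sets $\{j:p_j>t\}$. Each of their components ends at a descent or at the last position.

For the next two lemmas put

$$p=\frac1k\sum_sH(X_s),\qquad T=\sum_sH(X_s)-H(X)+H(Z).$$

We have $T\ge H(Z)$. Also $T\ge H(X_s)$ for every $s$, because $Z$ and the other variables determine $X_s$. In particular $T\ge p$.

**Lemma 4.** *Fix $b$ and $0<\varepsilon\le1/2$. If $k$ is large enough and $r\in\{1,2\}$, then*

$$p_0\le\varepsilon T_0\qquad\text{or}\qquad T-p\ge(1-\varepsilon)(rL-p).$$

**Proof.** Let $Q$ be the product of the marginal laws. Then $T-H(Z)$ is the relative entropy of the law of $X$ with respect to $Q$. Data processing gives

$$T\ge-\log\max_zQ(Z=z).\tag{8}$$

Let $\eta_s$ be the probability that $X_s$ differs from its most likely residue modulo $b$, and put $\eta=\sum\eta_s$. The kernel of a nontrivial character $\chi$ consists of multiples of $b$. Comparing two independent copies of $X_s$ therefore gives $|E\chi(X_s)|\le e^{-c_b\eta_s}$, with $c_b>0$.

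By Pinsker's inequality, the two variables of largest entropy also satisfy $|E\chi(X_s)|\le2\sqrt{rL-p}$. Fourier inversion in (8) now gives

$$T\ge rL-4b^2e^{-c_b(\eta-2)}(rL-p).$$

This is the second alternative if $\eta$ exceeds a constant $\eta_1(b,\varepsilon)$.

Suppose that $0<\eta\le\eta_1$, the case $\eta=0$ being trivial, and reduce everything modulo $b$. Concavity gives $p_0\le(\eta/k)\log(ebk/\eta)$. If $\eta\ge e^{-8}$, then (8) and Fourier inversion bound $T_0$ below by a positive constant depending on $b$. The first alternative follows for large $k$.

If $\eta<e^{-8}$, let $N$ count the variables that differ from their most likely values, so that $EN=\eta$. If $P(N=1)\ge\eta/2$, then $Z$ differs from the sum of those values with probability in $[\eta/2,\eta]$. Hence $H(Z)\ge(\eta/2)\log(1/\eta)$.

Otherwise put $\psi=\frac12\log(1/\eta)\,N1_{N\ge2}$. Since $Q(N=l)\le\eta^l/l!$, we have $E_Qe^\psi\le1+\eta$. The variational inequality for relative entropy gives

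$$T_0\ge E\psi-\log E_Qe^\psi\ge(\eta/4)\log(1/\eta)-\eta.$$

In both cases $T_0\ge(\eta/8)\log(1/\eta)$, and the first alternative holds for large $k$, uniformly in $\eta$. ∎

**Lemma 5.** *For $0<\varepsilon<1/2$ there are $b$ and $k_0$ with the following property. Let $2\varepsilon\le\beta\le1$ and $q=\lfloor b^\beta\rfloor$. Let $q_j\le b$ be positive integers such that every interval sum of $\log q_j-\beta L$ has absolute value at most $1/q$. If $k\ge k_0$ and digit $j$ of $Z$ is always less than $q_j$, then for every $r$*

$$H(Z)\le\beta p+(1+\varepsilon)(T-p)+1.\tag{9}$$

**Proof.** Choose $b$ so that $q\ge40/\varepsilon$ for all these $\beta$, and use Lemma 4 with $\varepsilon'=\varepsilon/10$. Write $\zeta=H(Z)$ and $\beta_j=\log q_j/L$. The chain rule gives

$$\Sigma:=T-\sum p_j=\sum(T_j-p_j)+k\Big(p-\sum p_j\Big)+\Big(\zeta-\sum\zeta_j\Big),$$

and all three terms are nonnegative.

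For a single digit, either alternative of Lemma 4 gives $\zeta\le\beta_jp+(T-p)/(1-\varepsilon')$. In the first case use $\zeta\le T$, and in the second use $\zeta\le\beta_jL$. Averaging and summing, we obtain

$$\zeta\le\sum\beta_jp_j+\Sigma/(1-\varepsilon').$$

For two digits, the first alternative gives $T\ge T_0+T_1\ge2p_0+p_1$. The second gives $T\ge L+(p_0+p_1)/2$. In both cases $T-p_0-p_1\ge\frac12(p_0-p_1)^+$. Applying this conditionally gives

$$T'_j-p_j-p_{j+1}\ge\tfrac12(p_j-p_{j+1})^+.$$

Sum separately over even and odd $j$, using $T_j\ge p_j$ at unpaired positions. This gives $V\le4\Sigma$. By (7),

$$\zeta\le\beta p+1+\Big(\frac4q+\frac1{1-\varepsilon'}\Big)\Sigma.$$

Finally $p-\sum p_j\le\Sigma/k$, so $\Sigma\le\frac{k}{k-1}(T-p)$. This proves (9) for large $k$. ∎

In dimension three there are only two summands, and we need constants that are uniform in $b$. For the next two lemmas put

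$$X_3=X_1+X_2,\qquad p=\frac13\sum_{s=1}^3H(X_s),\qquad\Delta=2p-H(X_1,X_2).$$

Thus $3\Delta$ is the sum of the three mutual informations $I(X_s;X_t)$.

**Lemma 6.** *There is an absolute $c>0$ such that the following holds for all large primes $b$. Let $G=\mathbb Z/b^r$ with $r\in\{1,2\}$. Let $S\subset G^2$ have density $\tau\ge1-2/b$, and suppose that $x$, $y$ and $x+y$ are each uniformly distributed under the uniform law on $S$. If $(X_1,X_2)\in S$, then one of the following holds:*

1. $\Delta\ge c$;
2. $\Delta_0\ge cp_0/L$;
3. $\Delta-\log(1/\tau)\ge(c/L)\big(\log|S|-H(X_1,X_2)\big)$.

**Proof.** We may assume that $\Delta$ is less than a small absolute constant. Let $U$ and $u_s$ be the square roots of the densities of $(X_1,X_2)$ and $X_s$ with respect to uniform probability. Regard $u_1,u_2,u_3$ as functions of $x,y,x+y$. Relative entropy dominates the squared distance between root densities, so

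$$\|U-u_su_t\|_2\le\sqrt{3\Delta}\qquad(s\ne t).\tag{10}$$

Put $\kappa_s(g)=\langle u_s,u_s(\cdot+g)\rangle$. Translating (10) by $(g,0)$ shows that $\kappa_1$, $\kappa_3$ and $\kappa_1\kappa_3$ differ by $O(\sqrt\Delta)$. Translation by $(0,g)$ compares $\kappa_2$ with $\kappa_3$. So for each $g$ the three numbers are all near 0 or all near 1. The elements of the second kind form a subgroup, since $\sqrt{2-2\kappa_s}$ is subadditive.

*Suppose that this subgroup is proper.* Then it consists of multiples of $b$. By (10), $E\|u_2-u_3(X_1+\cdot)\|_2^2\le12\Delta$. Hence the difference of two independent copies of $X_1$ lies in the subgroup with probability $1-O(\Delta)$. The same holds for $X_2$.

Modulo $b$, the pair $(X_1,X_2)$ thus takes one value except with probability $\eta\le0.01$. When it does not, at least two of the three variables change. So some two of them change together with probability at least $\eta/3$, against at most $\eta^2$ under independence. Therefore

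$$3\Delta_0\ge\frac\eta3\log\frac1{3e\eta},\qquad p_0\le\eta\log\frac{eb}\eta.$$

This gives alternative 2, which is trivial if $\eta=0$.

*Suppose that the subgroup is $G$.* The mean of $\kappa_s$ is the squared mean of $u_s$, so the standard deviation $v_s$ of $u_s$ is at most $1/2$.

Consider first any law on $G^2$ with all $v_s\le1/2$. By symmetry let $v_2$ be the largest. Average $u_1u_2-u_1u_3$ over $x$ and subtract its mean. By (10),

$$\tfrac{\sqrt3}2v_2\le v_1v_3+\sqrt{12\Delta},$$

so $v_s^2\le C\Delta$ for all $s$. Let $\varphi(u)=(1+u)\log(1+u)-u$. We have $\varphi(u^2-1)\le C(1+\log^+u)(u-1)^2$, together with $u_s\le b$ and $\|u_s-1\|_2^2\le2v_s^2$. Hence $rL-H(X_s)\le CL\Delta$. In terms of the deficits $D=2rL-H(X_1,X_2)$ and $\bar D=rL-p$, for which $\Delta=D-2\bar D$, this says

$$D\ge(2+c_1/L)\bar D.\tag{11}$$

Now mix our law, with weight $\tau$, and the uniform law on $G^2\setminus S$, with weight $1-\tau$. The marginal densities become $\tau u_s^2+1-\tau$. By concavity their square roots still have standard deviation at most $1/2$. The joint deficit becomes $\tau(\log|S|-H(X_1,X_2))$.

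The marginal deficits retain at least the fraction $h^2$ of their values, where $h=1-\sqrt{1-\tau}$. Indeed, for $u\ge-1$,

$$\varphi(\tau u)=u^2\int_0^\tau\frac{\tau-y}{1+yu}\,dy\ge hu^2\int_0^h\frac{1-y}{1+yu}\,dy\ge h^2\varphi(u),$$

because the last integrand is nonincreasing. Since $1-h\le\sqrt{2/b}$, inequality (11) for the mixture gives, for large $b$,

$$\log|S|-H(X_1,X_2)\ge\Big(2+\frac{c_1}{2L}\Big)\bar D.$$

As $\Delta-\log(1/\tau)=\log|S|-H(X_1,X_2)-2\bar D$, alternative 3 follows. ∎

**Lemma 7.** *Let $b$ be a sufficiently large prime, $\eta=\log\frac b{b-1}$ and $2-\eta/L\le\alpha\le2$. For a set $J$ of positions put $e_j=(\eta/L)1_J(j)$. Suppose that every interval sum of $e_j-(2-\alpha)$ has absolute value at most $\eta/L$. If the digits of $X_1$ and $X_2$ differ at every position in $J$, then for every $r$*

$$H(X_1,X_2)\le\alpha p+1.$$

**Proof.** The permitted sets for one-digit and two-digit blocks satisfy the hypotheses of Lemma 6, because $b$ is odd. Take $b$ so large that $\eta(1+4/c)\le1$.

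For one digit, each alternative gives $\Delta\ge e_jp$. Hence, by the chain rule,

$$\Sigma:=\Delta-\sum e_jp_j\ge2\Big(p-\sum p_j\Big).$$

For two digits we claim that

$$\Delta-e_0p_0-e_1p_1\ge\frac c{2L}(p_0-p_1)^+.$$

In alternative 1 the left side is at least $c-2\eta\ge c/2$. In alternative 2 it is at least $\Delta_0-e_0p_0\ge cp_0/(2L)$. In alternative 3 it is at least $(c/L)(L-p_1)$. To see the last bound, write $S_j$ for the permitted digit pairs at position $j$. Each value of each of the three forms has $|S_1|/b$ completions in $S_1$, so

$$H(X_1,X_2)\le\log|S_0|+p_1+\log(|S_1|/b)=\log|S|-(L-p_1).$$

Apply the claim conditionally and sum over even and odd positions, as in Lemma 5. This gives $V\le4L\Sigma/c$. By (7),

$$(2-\alpha)p\le\sum e_jp_j+\frac\eta L(L+V)+\eta\Sigma\le\Delta+1.$$

Since $H(X_1,X_2)=2p-\Delta$, the lemma follows. ∎

**Proof of Theorem 1.** The digit restrictions required by Lemmas 5 and 7 exist. Indeed, for $0\le\lambda\le1$, the set $\{j:\lfloor\lambda(j+1)\rfloor>\lfloor\lambda j\rfloor\}$ meets every integer interval $I$ in $\lambda|I|$ points, with error less than 1. With a suitable $\lambda$, use it as $J$, or to choose between $q_j=q$ and $q_j=q+1$.

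*The sets for (a).* Fix $b$ as in Lemma 7, with $\eta/L\le0.1$. For $\alpha\in[2-\eta/L,2]$ let

$$A_r=\{(x,y,-x-y):0\le x,y<b^r,\ \text{the digits of }x,y\text{ differ at all }j\in J,\ j<r\}.$$

Lemma 7 gives

$$H(X)\le\sum_s\theta_sH(X_s)+1\tag{12}$$

with $\theta_s=\alpha/3>1/2$. Condition (6) holds with $\delta=1/12$, since $x_1+x_2+x_3\le\frac52\Psi(x)$.

*The sets for (b).* Put $\varepsilon=\beta_0/2$ and $\beta=\alpha-n+2$. Take $b,k_0$ from Lemma 5, and suppose that $k=\lfloor n/2\rfloor\ge\max(k_0,4/\varepsilon)$. Let $\mathcal C_r$ be the set of integers in $[0,b^r)$ whose digit $j$ is less than $q_j$ for all $j$. Define

$$A_r=\{a\in\mathbb Z^n:\|a\|\le nb^r,\quad a_1+\dots+a_k=-(a_{k+1}+\dots+a_n)\in\mathcal C_r\}.$$

Let $X$ satisfy these relations modulo $b^r$, with common value $Z$. Fix a coordinate $s_0$. Let $T^{(2)}$ be the quantity $T$ for the group of coordinates containing $s_0$, and $T^{(1)}$ that for the other group. Subadditivity given $Z$ yields

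$$H(X)\le\sum_sH(X_s)-T^{(1)}-T^{(2)}+H(Z).$$

Average (9) for the two groups with weights $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$. This gives

$$H(Z)\le T^{(1)}+\varepsilon T^{(2)}-\sum_s\nu_sH(X_s)+1,$$

where $0\le\nu_s\le1/k$ and $\sum\nu_s=1+\varepsilon-\beta\le1-\varepsilon$. Since $T^{(2)}\ge H(X_{s_0})$, we obtain (12) with $\theta_{s_0}=\varepsilon-\nu_{s_0}$ and $\theta_s=1-\nu_s$ otherwise.

These numbers are positive, their sum is $\alpha$, and any two have sum at least 1. Given $x$, choose $s_0$ with $x_{s_0}=x_{(n)}$. Then

$$\sum(1-\theta_s)x_s\le(1-\varepsilon)(x_{(n)}+x_{(3)})+\tfrac2kx_{(1)}\le(1-\varepsilon/2)\Psi(x),$$

which is (6).

*Verification of (I).* In either case take a set of points as in (I), and let $b^i\le\rho<b^{i+1}$. If $i\ge r$, the set has boundedly many points. Otherwise put $X_s=\lfloor a_s/b^i\rfloor\bmod b^{r-i}$.

This map is boundedly many to one on our set, and the carries from the discarded digits take boundedly many values. Pass to a fixed proportion of the points on which the map is injective and the carries are constant. After adding constants and changing signs, $X$ satisfies the same relations with the digit restrictions shifted by $i$. The hypotheses of Lemmas 5 and 7 are unchanged by this shift.

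Each $X_s$ takes at most $(2b+2)|Y_s|$ values. Hence (12), for a uniformly chosen point, proves (I) with $K$ independent of $r$. Lemma 3 and a direct count now give, in both cases,

$$\omega_{A_r}(m)\le Cm^\alpha,\qquad A_r\subset[-M_r,M_r]^n,\qquad|A_r|\ge cM_r^\alpha,\tag{13}$$

where $M_r=nb^r$ and the constants do not depend on $r$. Appending zero coordinates preserves (13) and the zero coordinate sums. This takes care of the higher dimensions.

*The sequence.* Choose integers $\lambda_r>M_r$ so that all coordinates in $A_{r+1}+\lambda_{r+1}\mathbf 1$ exceed all those in $A_r+\lambda_r\mathbf 1$. List the matrices $W(a)$ of these blocks, one block after another. A separated set lies in a single block. Thus Lemma 2 gives (A).

To prove (B), consider the boxes $\prod[0,2^{-a_s-\lambda_r})$, $a\in A_r$. They have a common volume $v$, and all contain $F_r=[0,2^{-M_r-\lambda_r})^n$. With $h_r=2^{nM_r}$, the function $h_r1_{F_r}$ has mean 1 on each box. The products of the upper halves of their sides are disjoint. So their union $U_r\subset[0,1]^n$ satisfies

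$$|U_r|\ge2^{-n}|A_r|v\ge c\,\Phi_\alpha(h_r)|F_r|.\tag{14}$$

Choose an increasing sequence $r=r(l)$ such that $(lh_r+\phi(lh_r))|F_r|\le2^{-l}|U_r|$. Take $\lceil l/|U_r|\rceil$ independent uniform translations $y\in[-1,1]^n$. The expected measure of the part of $[0,1]^n$ missed by the sets $U_r+y$ is at most $\exp(-2^{-n}l)$. Fix translations that do at least this well.

Let $f$ be the supremum of all the functions $lh_r1_{F_r+y}$. Almost every point belongs to only finitely many of their supports, and $\int(f+\phi(f))\le\sum2l\,2^{-l}<\infty$.

By the Borel–Cantelli lemma, almost every $x\in[0,1]^n$ is covered at all large stages $l$. The Gaussian average at $x$ dominates a constant times the mean over any box of the corresponding shape containing $x$. Therefore $G_Nf(x)\ge cl$ for some $N$ in block $r(l)$. This proves (B). ∎

**Corollary 8.** *The exponents attained in dimension $n$ lie in $[0,n-1]$ and contain a set of measure $(1-o(1))n$.*

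**Proof.** The first assertion follows from [2]. By Theorem 1(b), for every $\beta_0$ the attained exponents contain a set of measure at least $(1-\beta_0)(n-n_0)$. ∎

**Corollary 9.** *For every $\alpha$ and dimension in Theorem 1, there is a translation invariant basis of axis-parallel boxes whose maximal operator has weak type $\Phi_\alpha$, and has no weak type $\phi$ with $\phi(0)=0$ and $\phi=o(\Phi_\alpha)$.*

**Proof.** Take all translates of the boxes above. The upper bound follows from (A), and sharpness follows from (14) by testing on $2h_r1_{F_r}$. ∎

**Remark.** The theorem also applies to finite networks. For integrable $f$, divide a large cube into small cubes $D_i$ with centers $t_i$, and take the weights $c_i=K_N\int_{D_i}f$. For a large enough cube and a fine enough division, the network $\sum c_i\exp(-(x-t_i)^TW_N(x-t_i))$ is uniformly within $1/N$ of $G_Nf$. It then converges and diverges at the same points.

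## CONCLUSIONS

The width sequence in (1), which is immaterial for continuous mappings, can set the integrability threshold for measurable mappings at a prescribed real exponent. Where the conjecture of [5] allows $n$ sharp classes, there is a continuum in every dimension from three on. In high dimension the attained exponents fill almost the whole range.

We have not determined all attained exponents. In dimension three the interval $(1,2-c)$ is not settled here. In high dimension our argument omits a short interval above each large integer.

## REFERENCES

[1]. Y. Fang, "The Layered Neural Networks with Gaussian Activations," Case Western Reserve University, 1990.

[2]. B. Jessen, J. Marcinkiewicz and A. Zygmund, "Note on the Differentiability of Multiple Integrals," Fund. Math., Vol. 25, pp. 217–234, 1935.

[3]. A. M. Stokolos, "On the Differentiation of Integrals of Functions from $L\varphi(L)$," Studia Math., Vol. 88, pp. 103–120, 1988.

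[4]. E. D'Aniello and L. Moonens, "Averaging on $n$-Dimensional Rectangles," Ann. Acad. Sci. Fenn. Math., Vol. 42, pp. 119–133, 2017.

[5]. P. Hagelstein and A. Stokolos, "Sharp Weak Type Estimates for a Family of Zygmund Bases," arXiv:2112.02038.

[6]. H. Martikainen, "The Zygmund Conjecture and the Geometry of Multiparameter Maximal Operators," arXiv:2609.23895.

[7]. "Maximal Operators over Convex Bases in the Plane," arXiv:2612.28006.

[8]. G. Rey, "An Antichain Approach to a Conjecture of Zygmund," arXiv:2607.25957.

[9]. A. Córdoba and R. Fefferman, "A Geometric Proof of the Strong Maximal Theorem," Ann. of Math., Vol. 102, pp. 95–100, 1975.

[10]. E. M. Stein, "On Limits of Sequences of Operators," Ann. of Math., Vol. 74, pp. 140–170, 1961.

[11]. T. Tao, "Sumset and Inverse Sumset Theory for Shannon Entropy," Combin. Probab. Comput., Vol. 19, pp. 603–639, 2010.

[12]. M. Hochman, "On Self-Similar Sets with Overlaps and Inverse Theorems for Entropy," Ann. of Math., Vol. 180, pp. 773–822, 2014.
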